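\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal R}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathbb T}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\yd}{y^{\dagger}}
\newcommand{\am}{a_{\min}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
\Large\bf $\alpha\ell_1-\beta\ell_2$ regularization outperforms $\ell_1$ regularization for coherent ill-posed problems
\end{center}
\begin{center}
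Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{quote}
{\bf Abstract.} The penalty $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ is used because it does better than the $\ell_1$-norm in experiments with highly coherent operators, whereas its known error bounds degenerate as the coherence tends to one. We prove the advantage for point sources on arbitrarily fine grids. For $\alpha\ge\beta>0$, including $\alpha=\beta$, we obtain the convergence rate $O(\delta)$ with a constant independent of the grid. This holds for band-limited data if the sources are separated. For injective nonlinear operators with injective linearization it holds without separation, source or cone conditions. In contrast, even for non-degenerate signals the worst-case error of $\ell_1$ regularization on a grid of size $h$ is at least of order $\delta/h$, for every parameter choice. We give conditions under which the iterative soft thresholding algorithm of Ding and Han attains our bound. Finally, for small $\beta/\alpha>0$ we show that the resolution limit of the method is strictly smaller than that of $\ell_1$ minimization.
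\end{quote}

\section{Introduction}

Interest in the non-convex penalty $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ comes largely from one observation. When the columns of the forward operator are nearly parallel, as in oversampled Fourier analysis and super-resolution, it gives better reconstructions than the $\ell_1$-norm (\cite{ELX13,LYX16,YLHX15}). Ding and Han developed it into a regularization method for linear (\cite{DH19}) and nonlinear (\cite{DH20}) ill-posed problems. In the experiments of \cite{DH20} the best results occur at $\alpha=\beta$. The convergence rates of that paper, however, exclude $\alpha=\beta$ and are no better for $\beta>0$ than for $\beta=0$. Our aim is to prove that the term $-\beta\|\cdot\|_{\ell_2}$ helps, and to say by how much.

We consider an operator equation
\begin{equation}\label{eq}
F(x)=\yd
\end{equation}
with a sparse solution $\xd$. Here $F$ maps into a real Hilbert space $Y$, and the data satisfy $\|y^\delta-\yd\|\le\delta$. To treat all grids at once, we regard vectors as measures. Let $T$ be a closed subset of the torus $\T^d=\mathbb R^d/\mathbb Z^d$, let $\M(T)$ be the space of finite real measures on $T$, and let $e_t$ be the unit mass at $t$. Put
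\[
\|x\|_1=|x|(T),\qquad \|x\|_2=\Big(\sum_{t\in T}x(\{t\})^2\Big)^{1/2},\qquad
\R_\eta(x)=\|x\|_1-\eta\|x\|_2 .
\]
For a closed set $G\subset T$ and $\eta=\beta/\alpha\in[0,1]$, the regularization method is
\begin{equation}\label{tik}
\min_{x\in\M(G)}\ \J_{\alpha,\beta}^\delta(x)=\frac12\|F(x)-y^\delta\|^2+\alpha\R_\eta(x).
\end{equation}
If $G$ is a finite grid, this is the problem of \cite{DH20} in $\mathbb R^G$. The infinite-dimensional limit studied here is $\M(T)$, and not the sequence space $\ell_2$. Throughout,
\[
\xd=\sum_{i=1}^sa_ie_{t_i},\quad \sigma_i=\sign a_i,\quad \am=\min_i|a_i|>0,\quad
\Delta=\min\Big\{1,\min_{i\ne j}|t_i-t_j|\Big\}>0 .
\]
The model operator is the low-pass filter with cut-off $f\in\mathbb N$ and columns of unit norm,
\[
\Phi x=(2f+1)^{-d/2}\big(\hat x(k)\big)_{k\in\mathbb Z^d,\ |k|_\infty\le f}.
\]

On a grid of size $h$, neighbouring columns of an operator with a smooth kernel differ by $O(h)$. Hence the source elements in the condition $e_i=F'(\xd)^*\omega_i$ of \cite{DH20} have norm at least $c/h$, if they exist. Other guarantees for the penalty rest on restricted isometry, null space or restricted eigenvalue conditions (\cite{YLHX15,TW19}, and recently \cite{HWY26}). For $\Phi$ these fail or degenerate as $h\to0$. For super-resolution, \cite{LYX16} proves local properties of the limit points of an algorithm and reports numerically that the method succeeds below the resolution limit of $\ell_1$. The behaviour of $\ell_1$ itself is better understood. Cand\`es and Fernandez-Granda \cite{CF13,CF14} proved an error bound of order $\delta/(fh)^2$ for separated sources. Duval and Peyr\'e \cite{DP17} showed that on fine grids each source is generically split between two grid points.

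We prove the following results for $0<\eta\le1$.
\begin{enumerate}
\item \emph{A linear rate independent of the grid} (Theorem \ref{rate}). For $F=\Phi$, $\Delta\ge C/f$, sources on the grid and a suitable $\alpha\sim\delta$, every minimizer of \eqref{tik} satisfies
\begin{equation}\label{head}
\|x-\xd\|_1\le C\sqrt s\,\frac{\|a\|_2}{\eta\,\am}\,\delta
\end{equation}
whenever the right side is below $\am fh$. Here $C$ depends only on $d$. A restriction $\delta\lesssim h$ is needed by every method. Without it, and also off the grid, we obtain a linear bound for the positions, the amplitudes and the spurious mass. Analogous bounds hold for random Fourier samples and, with no separation condition, for injective nonlinear operators.
\item \emph{Computation} (Theorem \ref{alg}, Proposition \ref{support}). For small noise and under a local cone condition, the soft thresholding algorithm of \cite{DH20} attains the same bound. For linear operators, a further condition that does not involve the grid makes it converge to the global minimizer, which has the exact support.
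\item \emph{A lower bound for $\ell_1$} (Theorem \ref{lower}). For $\beta=0$ and non-degenerate signals in one dimension, there are data for which the error is at least $c\delta/h$ for all $\alpha>0$. So the gain is unbounded as the coherence tends to one.
\item \emph{A smaller resolution limit} (Theorem \ref{resol}). In one dimension and for small $\eta$, the separation that guarantees exact recovery is smaller than the one for $\ell_1$ by at least $c\eta/f$. The constant depends only on $s$ and the dynamic range.
\end{enumerate}

The reason is that splitting a source between two nearby points changes the data very little and leaves $\|x\|_1$ unchanged, but it raises $\R_\eta$ by an amount that does not depend on the distance. The difficulty is that $\R_\eta$ also rewards moving mass into the largest source, and for $\eta=1$ it is not coercive. Theorem \ref{core} shows that the first effect wins globally. Its proof uses a dual polynomial adapted to the competing measure.

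Several ideas are borrowed. Concave penalties on measures go back to \cite{BB90}. Pieper and Petrosyan \cite{PP22} used the tendency of separable concave penalties to merge nearby atoms to prove that minimizers have finite support. The interpolation technique and the control of second moments come from \cite{CF13,CF14}, and variational inequalities for rates come from \cite{HKPS07}. Flemming and Gerth \cite{FG18} showed that injectivity can replace source conditions in $\ell_1$ regularization. Splitting can also be avoided by changing the model or the algorithm (\cite{FL12,PP23}). Our results concern the unmodified functional \eqref{tik}, and we make no comparison with such methods.

Section \ref{sec2} treats existence and introduces the error measure. Section \ref{sec3} contains the basic inequality and the convergence rates. The algorithm is analyzed in Section \ref{sec4}, and Section \ref{sec5} gives the comparison with $\ell_1$.

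\section{Well-posedness of the regularization problem}\label{sec2}

We write $\langle g,x\rangle=\int g\dd x$. For $\alpha=\beta$, existence is obtained in \cite{DH20} by assuming that $F$ is coercive. We only need the weaker condition
\begin{equation}\label{growth}
\|x\|_1\le L\big(1+\R_\eta(x)+\|F(x)\|\big)\qquad\text{for all }x\in\M(T).
\end{equation}

\begin{lemma}\label{basic}
Let $0\le\eta\le1$.

{\rm(i)} $\R_\eta$ is sequentially weak$^*$ lower semi-continuous.

{\rm(ii)} Condition \eqref{growth} holds if $\eta<1$. It holds for $\eta=1$ if $\|\int\phi\dd x\|\le C(1+\|F(x)\|)$ for some continuous $\phi:T\to Y$ without zeros.
\end{lemma}
\begin{proof}
(i) Let $x_m\rightharpoonup^*x$. Along a subsequence realizing the lower limit, $|x_m|\rightharpoonup^*\mu\ge|x|$ and $\|x_m\|_1\to\|\mu\|_1$. The number $\|x_m\|_2^2$ is the measure of the closed diagonal of $T\times T$ under $|x_m|\otimes|x_m|$. Therefore $\limsup\|x_m\|_2\le\|\mu\|_2\le\|x\|_2+\|\mu\|_1-\|x\|_1$, and (i) follows.

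(ii) For $\eta<1$ use $\R_\eta(x)\ge(1-\eta)\|x\|_1$. For $\eta=1$ write $x=be_z+\nu$, where $be_z$ is a largest atom. Then $\|x\|_2\le(|b|\|x\|_1)^{1/2}\le\|x\|_1-\frac12\|\nu\|_1$, so $\|\nu\|_1\le2\R_1(x)$. Moreover $|b|\min\|\phi\|\le\|\int\phi\dd x\|+\|\nu\|_1\max\|\phi\|$.
\end{proof}

\begin{theorem}[Existence]
If $F$ is sequentially weak$^*$-to-weak continuous and satisfies \eqref{growth}, then \eqref{tik} has a minimizer for every closed $G\subset T$ and every $\alpha>0$.
\end{theorem}
\begin{proof}
A minimizing sequence is bounded by \eqref{growth}, and both terms of $\J_{\alpha,\beta}^\delta$ are lower semi-continuous along a weak$^*$ convergent subsequence.
\end{proof}

The norm $\|x-\xd\|_1$ is large as soon as a source is displaced, however slightly. We therefore allow each source to be moved, but not to be split.

\begin{definition}
For a fixed $f\in\mathbb N$, the error of $x\in\M(T)$ is
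\[
D(x)=\inf\Big\{\Big\|x-\sum_ia_ie_{z_i}\Big\|_1+f\sum_i|a_i||z_i-t_i|\ :\ z_i\in T,\ |z_i-t_i|<\Delta/2\Big\}.
\]
We say that $G$ has \emph{mesh size} $h\in(0,1/f]$ if it contains every $t_i$ and $|t-t_i|\ge h$ for all $t\in G\setminus\{t_i\}$.
\end{definition}

Clearly $\|x\|_1-\|a\|_1\le D(x)\le\|x-\xd\|_1$ and $\|\Phi(x-\xd)\|\le C(d)D(x)$.

\begin{lemma}\label{equal}
We have $D(x)=\|x-\xd\|_1$ in each of the following cases:

{\rm(i)} $\|x-\xd\|_2\le\am/2$;

{\rm(ii)} $x\in\M(G)$, $G$ has mesh size $h$, and $D(x)<\am fh$.
\end{lemma}
\begin{proof}
A choice $z_i\ne t_i$ changes $x-\xd$ by $\pm a_i$ at the two points $t_i,z_i$, and these pairs are disjoint for different $i$. In case (i) this does not decrease the modulus of either atom. In case (ii) it costs at least $|a_i|fh$ if $z_i\in G$, and at least $|a_i|$ if $z_i\notin G$.
\end{proof}

\section{Convergence rate of the regularized solutions}\label{sec3}

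We first prove an inequality for the penalty alone. Then we transfer it to several classes of operators and derive the rates.

\subsection{The basic inequality}

In this subsection $c$ and $C$ denote positive constants depending only on $d$. Let $\Pi_f$ be the space of real trigonometric polynomials of degree at most $f$ in each variable.

\begin{theorem}\label{core}
There are constants $C_0,C_1$ and $0<c_1\le1$, depending only on $d$, such that for $f\Delta\ge C_0$, $0\le\eta\le1$ and all $x\in\M(T)$,
\begin{equation}\label{main}
\kappa_0D(x)\le\R_\eta(x)-\R_\eta(\xd)+C_1\sqrt s\,\|\Phi(x-\xd)\|,\qquad
\kappa_0:=c_1\frac{\eta\,\am}{\|a\|_2}.
\end{equation}
\end{theorem}

\begin{remark}
For $T=\T^d$ the constant $\kappa_0$ is optimal up to the factor $c_1$. Move a quarter of the smallest source to a point $z$, and let $z$ tend to its original position. Then $D(x)=\am/2$ by Lemma \ref{equal}, while the limit of the right side of \eqref{main} is at most $\frac38\eta\am^2/\|a\|_2$. In particular, no positive constant is possible for $\eta=0$.
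\end{remark}

Let $n=\lfloor f/(3d)\rfloor\ge2$. Partition $\T^d$ into Borel sets $V_1,\dots,V_s$ such that $t_i$ is a nearest source for each point of $V_i$. Put $\rho(t)=\min\{1,n|t-t_i|\}$ for $t\in V_i$. With $t=(t^{(1)},\dots,t^{(d)})$, let
\[
\mathcal K_n(u)=\Big(\frac{\sin\pi nu}{n\sin\pi u}\Big)^2,\qquad K(t)=\prod_{m=1}^d\mathcal K_n(t^{(m)})^d .
\]
The standard estimates for the Fej\'er kernel $\mathcal K_n$ give $K\in\Pi_{dn}$, $0\le K\le1$, and, with constants $0<c_K\le1\le C_K$,
\begin{equation}\label{kernel}
|\nabla^jK(t)|\le \frac{Cn^j}{(1+n|t|)^{2d}}\quad(j\le2),\qquad
c_K\rho^2\le1-K(\cdot-t_i)\le C_K\rho^2\ \text{ on }V_i .
\end{equation}
The next lemma is a version of the construction in \cite{CF13,CF14}.

\begin{lemma}\label{interp}
Let $0<\epsilon<1$, and let $f\Delta$ be sufficiently large in terms of $\epsilon$ and $d$. For all $w_i\in[-1,1]$ and $v_i\in\mathbb R^d$ with $|v_i|\le1$, there is $P=P_{w,v}\in\Pi_{2dn}$ with
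\[
P(t_i)=w_i,\quad\nabla P(t_i)=nv_i,\quad\|\nabla^jP\|_\infty\le Cn^j\ (j\le2),\quad\|P\|_{L^2}^2\le Csn^{-d}.
\]
If $v=0$, then also $|P-w_iK(\cdot-t_i)|\le\epsilon\rho^2$ on $V_i$.
\end{lemma}
\begin{proof}
The functions $K_m(t)=K(t)\sin(2\pi nt^{(m)})/(2\pi)$ satisfy the first bound in \eqref{kernel} too. We seek $P$ as a combination of the $K(\cdot-t_i)$ and $K_m(\cdot-t_i)$. For $t\in V_i$ we have $|t-t_j|\ge|t_i-t_j|/2$, and at most $C2^{ld}$ sources lie within $2^l\Delta$ of $t_i$. Hence
\[
\sum_{j\ne i}(1+n|t-t_j|)^{-2d}\le\tau:=C(n\Delta)^{-2d}\qquad(t\in V_i).
\]
So the map from the coefficients to the data $(P(t_i),\nabla P(t_i)/n)_i$ differs from the identity by $O(\tau)$ in the operator norm induced by the maximum norm. For small $\tau$ the interpolation problem is therefore solvable, with coefficients $(w_i,v_i)+O(\tau)$. This gives the bounds for $\nabla^jP$ and $\|P\|_{L^1}\le Csn^{-d}$, and so the $L^2$ bound.

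If $v=0$, then $P-w_iK(\cdot-t_i)$ vanishes together with its gradient at $t_i$. Its derivatives of order $j\le2$ are bounded by $C\tau n^j$ on $V_i$, and $V_i$ contains the ball $|t-t_i|\le1/n$ once $n\Delta>2$. Taylor's formula gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Put $\theta=c_K/(200C_K)$ and $\epsilon=\theta c_K/4$. Choose $C_0$ so that Lemma \ref{interp} applies and $n\Delta>2$. Every test function $g$ below belongs to $\Pi_f$ and has $\|g\|_{L^2}^2\le Csn^{-d}$. By Parseval's identity we can fix $C_1$ such that all of them satisfy
\[
|\langle g,x-\xd\rangle|\le E:=\tfrac12C_1\sqrt s\,\|\Phi(x-\xd)\|.
\]
Let $X=\R_\eta(x)-\R_\eta(\xd)+2E$ denote the right side of \eqref{main}.

\emph{Step 1: weights.} Let $b_ie_{z_i}$ be an atom of $x$ of largest modulus in $V_i$. If there is no atom, take $b_i=0$ and $z_i=t_i$. Put
\[
\nu=x-\sum_ib_ie_{z_i},\quad N_i=|\nu|(V_i),\quad M=\|x\|_2+\|a\|_2,\quad
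q_i=\frac{|a_i|+|b_i|}M,\quad w_i=1-\eta q_i .
\]
Since $\|x\|_2-\|a\|_2=(\|x\|_2^2-\|a\|_2^2)/M$, we have the identity
\[
\R_\eta(x)-\R_\eta(\xd)=\sum_iw_i(|b_i|-|a_i|)+\|\nu\|_1-\eta\|\nu\|_2^2/M .
\]
An atom of $\nu$ in $V_i$ has modulus at most $|b_i|$. As it is distinct from $b_ie_{z_i}$, its modulus is also at most $\|x\|_2/\sqrt2$. Since $1-1/\sqrt2>0.29$, we get
\begin{equation}\label{weights}
\R_\eta(x)-\R_\eta(\xd)\ge\sum_iw_i(|b_i|-|a_i|)+\sum_i\max\Big\{w_i+\frac{\eta\am}M,\ 0.29\Big\}N_i .
\end{equation}
The triangle inequality gives $\sum q_i^2\le1$. Hence $0\le w_i\le1$, and $w_i<1/4$ holds for at most one index. We call it $k$. If there is no such index, all terms involving $k$ below are omitted.

\emph{Step 2: the dual polynomial.} The polynomial $Z=1-P_{(1,\dots,1),0}$ satisfies $c_K\rho^2/2\le Z\le2C_K\rho^2$. Define
\[
\xi=P_{(\sigma_iw_i),0}-\theta\sign(b_k)K(\cdot-z_k)Z\ \in\Pi_f .
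\]
Then $\langle\xi,\xd\rangle=\sum w_i|a_i|$, and on $V_i$
\[
|\xi-\sigma_iw_iK(\cdot-t_i)|\le(\epsilon+2\theta C_K)\rho^2\le0.02\,c_K\rho^2 .
\]
Let $i\ne k$, and let $W_i$ be the mass of the negative part of $\sigma_ix$ in $V_i$. As $w_i\ge1/4$, we have $\sigma_i\xi\le w_i-0.23\,c_K\rho^2$ and $-\sigma_i\xi\le w_i-0.23$ on $V_i$. Thus
\begin{equation}\label{regular}
\int_{V_i}\xi\dd x\le w_i(|b_i|+N_i)-c\int_{V_i}\rho^2\dd|x|-cW_i .
\end{equation}
On $V_k$ we have $|\xi|\le0.27$. At the point $z_k$ the correction term gives
\[
b_k\xi(z_k)\le|b_k|\big(w_k+\epsilon\rho(z_k)^2-\tfrac12\theta c_K\rho(z_k)^2\big).
\]
Thus
\begin{equation}\label{except}
\int_{V_k}\xi\dd x\le w_k|b_k|-\epsilon|b_k|\rho(z_k)^2+0.27N_k .
\end{equation}
Put $W_k=N_k$ and $B=\int\rho^2\dd|x|$. Subtracting $\langle\xi,x-\xd\rangle$ from \eqref{weights} and using \eqref{regular} and \eqref{except}, we obtain
\begin{equation}\label{gain}
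c\Big(\frac{\eta\am}M\|\nu\|_1+B+\sum_iW_i\Big)\le\R_\eta(x)-\R_\eta(\xd)+E=X-E .
\end{equation}
In particular $E\le X$.

\emph{Step 3: removing the dependence on $M$.} Test with $P_{w',0}$, where $w_i'=\sign(x(V_i)-a_i)$. Since $|P_{w',0}-w_i'|\le C\rho^2$ on $V_i$, we get $\sum|x(V_i)-a_i|\le E+CB$. Hence
\begin{equation}\label{mass}
B+\sum_i|x(V_i)-a_i|\le CX .
\end{equation}
For every $i$, including $k$, we have $|x|(V_i)\le|x(V_i)|+2W_i$. So $|x|(V_i)\le|a_i|+r_i$ with $r_i\ge0$ and $\sum r_i\le CX$. It follows that
\[
\|x\|_1\le\|a\|_1+CX,\qquad\|x\|_2\le\|a\|_2+CX .
\]
We claim that
\begin{equation}\label{rest}
\frac{\eta\am}{\|a\|_2}\|\nu\|_1\le CX .
\end{equation}
If $X\le\|a\|_2$, then $M\le C\|a\|_2$ and the claim follows from \eqref{gain}. If $X>\|a\|_2$, it follows from $\|\nu\|_1\le\|a\|_1+CX$ and $\am\|a\|_1\le\|a\|_2^2$.

\emph{Step 4: positions and amplitudes.} Let $\psi=P_{w'',v}$ with $w_i''=\sign(b_i-a_i)$. Here $v_i=\sign(b_i)(z_i-t_i)/|z_i-t_i|$ if $0<\rho(z_i)<1$, and $v_i=0$ otherwise. By Taylor's formula, or by the boundedness of $\psi$ when $\rho(z_i)=1$,
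\[
b_i\big(\psi(z_i)-\psi(t_i)\big)\ge|b_i|\rho(z_i)-C|b_i|\rho(z_i)^2 .
\]
We insert this into
\begin{equation}\label{split}
\langle\psi,x-\xd\rangle=\sum_i(b_i-a_i)\psi(t_i)+\sum_ib_i\big(\psi(z_i)-\psi(t_i)\big)+\langle\psi,\nu\rangle
\end{equation}
and find $\sum_i(|b_i-a_i|+|b_i|\rho(z_i))\le E+CB+C\|\nu\|_1$. In the definition of $D(x)$, use the point $z_i$ if $\rho(z_i)<1$ and the point $t_i$ otherwise. Since $f\le Cn$, this gives
\[
D(x)\le\|\nu\|_1+C\sum_i\big(|b_i-a_i|+|b_i|\rho(z_i)\big)\le C(X+\|\nu\|_1).
\]
Together with \eqref{rest}, this proves \eqref{main}.
\end{proof}

\subsection{Conditions on the operator}

From now on $0<\eta\le1$ and $f\Delta\ge C_0$, unless stated otherwise. We seek constants $0<\kappa\le\kappa_0$ and $\Omega>0$ such that
\begin{equation}\label{vi}
\kappa D(x)\le\R_\eta(x)-\R_\eta(\xd)+\Omega\|F(x)-\yd\|\qquad\text{for all }x\in\M(T).
\end{equation}
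No grid occurs in this inequality, and it implies \eqref{growth}. Either of the next two assumptions is sufficient.

\begin{assumption}\label{assA}
There is $L_0>0$ with $\|\Phi(x-\xd)\|\le L_0\|F(x)-\yd\|$ for all $x\in\M(T)$.
\end{assumption}

This covers $F(x)=\Psi(g*x)\in L^2(\T^d)$, where $g$ is continuous, $\hat g(k)\ne0$ for $|k|_\infty\le f$, and $\Psi\in C^1(\mathbb R)$ has $\inf\Psi'>0$. An example is the outer nonlinearity $\Psi(u)=u+u^3$ from the experiments of \cite{DH20}. In the second assumption $f$ is only an auxiliary number, so the separation is not restricted.

\begin{assumption}\label{assB}
(i) $F$ is sequentially weak$^*$-to-weak continuous and satisfies \eqref{growth}, and $\xd$ is the only solution of \eqref{eq} in $\M(T)$.

(ii) There is a $Y$-valued $C^1$ function $\phi$ on a neighbourhood of $T$ such that, with $Ax=\int\phi\dd x$,
\[
\|F(x)-\yd-A(x-\xd)\|=o(D(x))\qquad\text{as }D(x)\to0 .
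\]

(iii) If $A\mu+\sum_i\phi'(t_i)v_i=0$ with $\mu\in\M(T)$ and $v_i\in\mathbb R^d$, then $\mu=0$ and all $v_i=0$.
\end{assumption}

\begin{example}[Backward heat problem with a nonlinear sensor]\label{heat}
Let $T\subset(-\frac14,\frac14)^d$, let $g$ be a Gaussian on $\mathbb R^d$, and let $U\ne\emptyset$ be any bounded open set. Put $F(x)=\Psi(g*x)|_U\in L^2(U)$ with $\Psi\in C^1(\mathbb R)$ and $\Psi'>0$. If $\eta=1$, assume also $|u|\le C(1+|\Psi(u)|)$. Then Assumption \ref{assB} holds for \emph{every} sparse $\xd$. Indeed, $\|g*(x-\xd)\|_\infty\le CD(x)$ gives (ii) with $\phi(t)=\Psi'(g*\xd)g(\cdot-t)$. The convolution of $g$ with a non-zero compactly supported distribution is analytic and non-zero, which gives uniqueness and (iii). Lemma \ref{basic} gives \eqref{growth}.
\end{example}

\begin{lemma}\label{transfer}
Under Assumption \ref{assA}, \eqref{vi} holds with $\kappa=\kappa_0$ and $\Omega=C_1L_0\sqrt s$. Under Assumption \ref{assB}, it holds with $\kappa=\min\{\kappa_0/2,1/(4L)\}$ and some $\Omega$.
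\end{lemma}
\begin{proof}
The first claim is immediate from \eqref{main}. For the second, \eqref{growth} yields an $M_0$ such that $\|x\|_1\ge M_0$ implies
\[
D(x)\le2\|x\|_1\le4L\big(\R_\eta(x)-\R_\eta(\xd)+\|F(x)-\yd\|\big).
\]
Let $\epsilon=\kappa_0/(2C_1\sqrt s)$. By \eqref{main} it remains to find an $m$ such that
\[
\|\Phi(x-\xd)\|\le m\|F(x)-\yd\|+\epsilon D(x)\qquad\text{for }\|x\|_1\le M_0 .
\]
Suppose that for each $m$ some $x_m$ violates this, and put $D_m=D(x_m)$. Then $F(x_m)\to\yd$, so $x_m\rightharpoonup^*\xd$ by (i). Hence $\Phi(x_m-\xd)\to0$, and therefore $D_m\to0$. From $\|\Phi(x_m-\xd)\|\le CD_m$ we get $D_m>0$ and $\|F(x_m)-\yd\|=o(D_m)$. By (ii), $\|A(x_m-\xd)\|=o(D_m)$.

By the definition of $D$, we can write $x_m=\sum a_ie_{t_i+D_mv_{i,m}}+D_m\mu_m$ with bounded $v_{i,m}$ and $\mu_m\in\M(T)$. Along a subsequence, $v_{i,m}\to v_i$ and $\mu_m\rightharpoonup^*\mu$. For every $C^1$ function $g$,
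\[
D_m^{-1}\langle g,x_m-\xd\rangle\to\langle g,\mu\rangle+\sum_ia_i\nabla g(t_i)\cdot v_i .
\]
The limit is zero for all $g=\langle\omega,\phi\rangle_Y$ with $\omega\in Y$. By (iii), $\mu=0$ and $v_i=0$. Taking $g\in\Pi_f$ now gives $\|\Phi(x_m-\xd)\|=o(D_m)$, a contradiction.
\end{proof}

\begin{example}[Random Fourier samples]
Let $Fx=m^{-1/2}(\hat x(k_j))_{j\le m}$, with $k_j$ independent and uniform in $\{-f,\dots,f\}^d$. If $m\ge Cs\kappa_0^{-2}\log^{2d+4}f$, then with probability at least $1-1/f$, \eqref{vi} holds with $\kappa=\kappa_0/2$ and $\Omega=C\sqrt s$. So the number of samples does not depend on $G$.

To see this, let $\mu$ be the measure on the coarse grid $(2f+1)^{-1}\mathbb Z^d$ with $\Phi\mu=\Phi(x-\xd)$. Then $\|\mu\|_2=\|\Phi(x-\xd)\|$. The polynomial $g\in\Pi_f$ interpolating $\sign\mu$ has $\|g\|_\infty\le C\log^df$. By Bernstein's inequality, $\|\mu\|_1=\langle g,x-\xd\rangle\le CD(x)\log^df$. For $m\ge Cl\log^4f$, the restricted isometry constant of order $l$ of $F$ on the coarse grid is at most $1/2$ with the stated probability (\cite[Theorem 12.31]{FR13}). Sorting $\mu$ into blocks of length $l$ then gives $\|\mu\|_2\le C\|F\mu\|+Cl^{-1/2}\|\mu\|_1$. Take $l=\lceil Cs\kappa_0^{-2}\log^{2d}f\rceil$ and apply \eqref{main}.
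\end{example}

\subsection{Convergence rate $O(\delta)$}

\begin{theorem}\label{rate}
Let $\alpha\ge\beta>0$ and suppose that \eqref{vi} holds, for instance by Assumption \ref{assA} or \ref{assB}. Let $G\subset T$ be any closed set containing $t_1,\dots,t_s$, and let $x$ be a minimizer of \eqref{tik}.

{\rm1. (A-priori choice)} We have
\begin{equation}\label{apriori}
D(x)\le\frac{(\delta+\alpha\Omega)^2}{2\alpha\kappa}.
\end{equation}
In particular, $D(x)\le2\Omega\delta/\kappa$ for $\alpha=\delta/\Omega$.

{\rm2. (Discrepancy principle)} If $\delta\le\|F(x)-y^\delta\|\le\tau\delta$, then $D(x)\le(\tau+1)\Omega\delta/\kappa$.

{\rm3.} If $G$ has mesh size $h$, each of these bounds holds for $\|x-\xd\|_1$ as soon as it is smaller than $\am fh$.
\end{theorem}
\begin{proof}
Multiply \eqref{vi} by $\alpha$ and use $\alpha\Omega\|F(x)-y^\delta\|\le\frac12\|F(x)-y^\delta\|^2+\frac12\alpha^2\Omega^2$. For every $x\in\M(T)$ this gives
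\begin{equation}\label{level}
\alpha\kappa D(x)\le\J_{\alpha,\beta}^\delta(x)-\alpha\R_\eta(\xd)+\alpha\Omega\delta+\tfrac12\alpha^2\Omega^2 .
\end{equation}
A minimizer satisfies $\J_{\alpha,\beta}^\delta(x)\le\frac12\delta^2+\alpha\R_\eta(\xd)$, which proves \eqref{apriori}. If $\|F(x)-y^\delta\|\ge\delta$, the same comparison gives $\R_\eta(x)\le\R_\eta(\xd)$, and part 2 follows from \eqref{vi}. Part 3 is Lemma \ref{equal}(ii).
\end{proof}

For $F=\Phi$ we obtain \eqref{head}.

\begin{remark}[Sources off the grid]
Suppose that $G$ only contains distinct points $z_i$ with $\|F(\sum a_ie_{z_i})-\yd\|\le\delta'$. Since $\R_\eta(\sum a_ie_{z_i})=\R_\eta(\xd)$, the proof gives \eqref{apriori} with $\delta+\delta'$ in place of $\delta$. For $F=\Phi$ or under Assumption \ref{assB}, a uniform grid of size $h$ therefore yields $D(x)=O(\delta+h)$ when $\alpha\sim\delta+h$.
\end{remark}

\begin{remark}[The range of $\delta$]
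Let $F=\Phi$. Moving the smallest source by one grid step changes $\xd$ by $2\am$ in norm and the data by at most $C\am fh$. So for $\delta\ge C\am fh$ no method has a worst-case $\ell_1$ error below $\am$. The range in part 3 is thus optimal up to a factor independent of $h$.
\end{remark}

\section{Computational approach}\label{sec4}

Let $G$ be finite and contain the $t_i$, and identify $\M(G)$ with $\mathbb R^G$. We use the ST-$(\alpha\ell_1-\beta\ell_2)$ algorithm \cite[Algorithm 3]{DH20} with $x^0=0$ and unit step size. With $\Theta(x)=\frac12\|F(x)-y^\delta\|^2$ and the soft thresholding operator $\mathbb S$, it reads
\begin{equation}\label{st}
x^1\in\arg\min\J_{\alpha,0}^\delta,\qquad
x^{k+1}=\mathbb S_{\alpha/\lambda}\Big(x^k+\frac{\beta x^k}{\lambda\|x^k\|_2}-\frac1\lambda\nabla\Theta(x^k)\Big).
\end{equation}
So it starts from the $\ell_1$ solution, which is found by convex optimization when $F$ is linear. In \cite{DH20} a subsequence is shown to converge to a stationary point. Here we bound the distance to $\xd$.

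\begin{assumption}\label{assC}
Inequality \eqref{vi} holds and $F$ is $C^1$ on $\mathbb R^G$. For some $r$ with $0<r\le\min\{\am/4,\ \kappa\|a\|_2/(4\eta)\}$,
\[
\|F(x)-\yd-F'(x)(x-\xd)\|\le\tfrac12\|F(x)-\yd\|\quad\text{on }\mathcal B:=\{x\in\mathbb R^G:\|x-\xd\|_1\le r\}.
\]
\end{assumption}

The last condition is trivial for linear $F$. In Example \ref{heat} it holds with $r$ independent of $G$, because $\Psi'$ is continuous and positive.

\subsection{Convergence analysis}

A point $x\ne0$ is \emph{stationary} if $\beta x/\|x\|_2-\nabla\Theta(x)\in\alpha\partial\|x\|_1$. Error bounds for stationary points of non-convex penalized problems are known under restricted strong convexity (\cite{LW15}). We use \eqref{vi} instead.

\begin{lemma}\label{stat}
Under Assumption \ref{assC}, every stationary point $x\in\mathcal B$ satisfies
\[
\|x-\xd\|_1\le\frac{(\frac32\delta+\alpha\Omega)^2}{\alpha\kappa}.
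\]
\end{lemma}
\begin{proof}
Put $u=x/\|x\|_2$ and $e=\|F(x)-\yd\|$. The subgradient inequality gives
\[
\alpha\big(\R_\eta(x)-\R_\eta(\xd)\big)+\langle F(x)-y^\delta,F'(x)(x-\xd)\rangle_Y\le\beta\big(\|a\|_2-\langle u,\xd\rangle\big).
\]
The inner product on the left is at least $\frac12e^2-\frac32\delta e$. The right side equals
\[
\frac{\beta\|a\|_2}2\Big\|u-\frac{\xd}{\|a\|_2}\Big\|_2^2\le\frac{2\beta}{\|a\|_2}\|x-\xd\|_2^2\le\frac{\alpha\kappa}2\|x-\xd\|_1 .
\]
By Lemma \ref{equal}(i), $D(x)=\|x-\xd\|_1$. Hence \eqref{vi} yields $\frac12\alpha\kappa\|x-\xd\|_1\le(\frac32\delta+\alpha\Omega)e-\frac12e^2$. Maximizing over $e$ finishes the proof.
\end{proof}

We choose $\lambda\ge2\alpha\kappa/r$ so large that the usual descent condition holds for all $k\ge1$:
\[
\Theta(x^{k+1})\le\Theta(x^k)+\langle\nabla\Theta(x^k),x^{k+1}-x^k\rangle+\tfrac\lambda2\|x^{k+1}-x^k\|_2^2 .
\]
For linear $F$ this condition is met when $\lambda$ is at least the squared spectral norm of $F$ on $\mathbb R^G$.

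\begin{theorem}\label{alg}
Let Assumption \ref{assC} hold, and suppose that
\begin{equation}\label{start}
\frac{(\delta+\alpha\Omega)^2}{2\alpha}+\eta\|x^1-\xd\|_2\le\kappa r .
\end{equation}
Then $x^k\in\mathcal B$ for all $k\ge1$, every cluster point is stationary, and
\[
\limsup_{k\to\infty}\|x^k-\xd\|_1\le\frac{(\frac32\delta+\alpha\Omega)^2}{\alpha\kappa}.
\]
For $\alpha=\delta/\Omega$ the right side is less than $7\Omega\delta/\kappa$.
\end{theorem}
\begin{proof}
Comparing $x^1$ with $\xd$ in $\J_{\alpha,0}^\delta$ gives
\[
\J_{\alpha,\beta}^\delta(x^1)\le\tfrac12\delta^2+\alpha\R_\eta(\xd)+\beta\|x^1-\xd\|_2 .
\]
By \eqref{start}, the right side of \eqref{level} at $x^1$ is therefore at most $\alpha\kappa r$, and $D(x^1)\le r$. Since $\kappa\le\eta$, \eqref{start} also gives $\|x^1-\xd\|_2\le r$. So $x^1\in\mathcal B$ by Lemma \ref{equal}(i).

Suppose $x^1,\dots,x^k\in\mathcal B$. The point $x^{k+1}$ minimizes the $\lambda$-strongly convex function
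\[
x\mapsto\Theta(x^k)+\langle\nabla\Theta(x^k),x-x^k\rangle+\tfrac\lambda2\|x-x^k\|_2^2+\alpha\|x\|_1-\beta\langle x^k,x\rangle/\|x^k\|_2 .
\]
This function equals $\J_{\alpha,\beta}^\delta$ at $x^k$ and is at least $\J_{\alpha,\beta}^\delta$ at $x^{k+1}$. So the step lowers $\J_{\alpha,\beta}^\delta$ by at least $\frac\lambda2\|x^{k+1}-x^k\|_2^2$, and \eqref{level} gives
\[
\alpha\kappa D(x^{k+1})+\frac\lambda2\sum_{j=1}^k\|x^{j+1}-x^j\|_2^2\le\alpha\kappa r .
\]
Hence $\|x^{k+1}-x^k\|_2\le r$ and $\|x^{k+1}-\xd\|_2\le\am/2$. By Lemma \ref{equal}(i), $x^{k+1}\in\mathcal B$. The same estimate shows that $x^{k+1}-x^k\to0$. Thus cluster points are fixed points of \eqref{st}, hence stationary, and Lemma \ref{stat} applies.
\end{proof}

\begin{remark}\label{init}
Condition \eqref{start} asks only for a fixed accuracy of the $\ell_1$ solution. Let Assumption \ref{assA} hold, let $\alpha\sim\delta$, and let $G$ have mesh size $h$. The computation leading to \eqref{apriori}, with $\eta=0$, gives $X=O(\delta)$ at $x^1$. Since $\rho\ge nh$ at all grid points other than the $t_i$, \eqref{mass} yields $\|x^1-\xd\|_1=O(\delta/(fh)^2)$, as in \cite{CF14}. So \eqref{start} holds whenever $\delta\le c(fh)^2$, with $c$ independent of $G$.
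\end{remark}

\subsection{Exact support and global optimality}

The hypothesis of the next result is an analogue of the criterion of Fuchs \cite{F04}. For $\ell_1$ that criterion fails generically on fine grids (\cite{DP17}). For $\eta>0$ the interpolated values have modulus below one, and the criterion can hold on all of $T$.

\begin{proposition}\label{support}
Let $Fx=\int\phi\dd x$ with $\phi$ continuous and $\phi(t_1),\dots,\phi(t_s)$ linearly independent, and let Assumption \ref{assC} hold. Let $p_0$ be the element of their span for which $\xi_0=\langle p_0,\phi\rangle_Y$ satisfies $\xi_0(t_i)=\sigma_i-\eta a_i/\|a\|_2$. Assume $\max_T|\xi_0|<1$.

Then there is $\gamma>0$, independent of $G$, such that for $\alpha\le\gamma$ and $\delta\le\gamma\alpha$, condition \eqref{start} implies that $x^k$ converges to a point with support $\{t_1,\dots,t_s\}$. If $G$ has mesh size $h$ and the bound \eqref{apriori} is below $\am fh$, this point is the unique global minimizer of \eqref{tik}.
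\end{proposition}
\begin{proof}
Let $x\in\mathcal B$ be stationary and $\gamma\le1$. Lemma \ref{stat} gives $\|x-\xd\|_1\le C\alpha$. Here and below $C$ does not depend on $G$. Put $p=(y^\delta-Fx)/\alpha$ and $\xi=\langle p,\phi\rangle_Y$. At each atom $be_t$ of $x$, stationarity means $\xi(t)=\sign b-\eta b/\|x\|_2$. So $|\xi(t_i)-\xi_0(t_i)|\le C\alpha$, and at every other atom $\xi(t)\sign b\ge1-C\alpha$. For small $\gamma$ the last number exceeds $\max|\xi_0|$. Consequently
\[
\langle\xi-\xi_0,x-\xd\rangle\ge-C\alpha^2,\qquad|\langle p-p_0,p_0\rangle_Y|\le C\alpha .
\]
Pairing $\alpha p=y^\delta-\yd-F(x-\xd)$ with $p-p_0$ gives $\|p-p_0\|^2\le\gamma\|p-p_0\|+C\gamma$. For small $\gamma$ this forces $\max|\xi|<1-C\alpha$, so $x$ has no other atoms.

On the vectors in $\mathcal B$ supported by the $t_i$, the Hessian of $\J_{\alpha,\beta}^\delta$ is the Gram matrix of the $\phi(t_i)$ plus $O(\beta)$. It is positive definite for small $\gamma$. So $\mathcal B$ contains at most one stationary point, and Theorem \ref{alg} gives convergence. Under the last hypothesis, every global minimizer lies in $\mathcal B$ by Theorem \ref{rate} and \eqref{start}, and it is stationary.
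\end{proof}

For $F=\Phi$ and fixed $\xd$, the decay of the Dirichlet kernel gives $\max|\xi_0|\to1-\eta\am/\|a\|_2$ as $f\to\infty$. So the hypothesis on $\xi_0$ holds for large $f$.

\section{Comparison with $\ell_1$ regularization}\label{sec5}

In this section $d=1$ and $T=\T$, and we no longer assume $f\Delta\ge C_0$.

\subsection{Noise amplification}

We consider the case usually regarded as most favourable to $\ell_1$, namely the non-degenerate source condition of \cite{DP15}.

\begin{assumption}\label{assD}
We have $Fx=\int\phi\dd x$ with $\phi\in C^2(\T,Y)$, and the vectors $\phi(t_i),\phi'(t_i)$ form a basis of a subspace $H$. Let $p_0\in H$ be such that $\xi_0=\langle p_0,\phi\rangle_Y$ has $\xi_0(t_i)=\sigma_i$ and $\xi_0'(t_i)=0$. Then $\xi_0''(t_i)\ne0$, and $|\xi_0|<1$ away from the $t_i$.
\end{assumption}

For $F=\Phi$ this holds when $f\Delta\ge Cs$, by the proof of Lemma \ref{interp} with the Dirichlet kernel and its derivative. Then Theorem \ref{rate} applies to the same signal. Duval and Peyr\'e \cite{DP17} describe the $\ell_1$ solution for $\delta\lesssim\alpha\lesssim h$. The following bound covers every $\alpha$, even one chosen with knowledge of $\xd$.

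\begin{theorem}\label{lower}
Under Assumption \ref{assD} there is $c>0$ with the following property. Let $h\le c$ and $0<\delta\le ch$. Let $G$ be a finite set whose points within distance $h$ of $t_i$ are exactly $t_i$ and $t_i\pm h$, for each $i$. Then there are data with $\|y^\delta-\yd\|\le\delta$ such that, for all $\alpha>0$, every minimizer $x$ of $\J_{\alpha,0}^\delta$ over $\M(G)$ satisfies
\[
\|x-\xd\|_1\ge c\,\delta/h .
\]
\end{theorem}
\begin{proof}
Constants depend only on $\phi$ and $\xd$, and $h$ is small. Choose $\omega\in H$ such that $\psi=\langle\omega,\phi\rangle_Y$ vanishes at all $t_i$, $|\psi'(t_1)|=1$, and $\psi'(t_i)=0$ for $i\ge2$. Fix its sign so that $\langle\omega,p_0\rangle_Y\le0$. Choose $z\in\{t_1\pm h\}$ with $\sigma_1\psi(z)\ge h/2$, and put
\[
y^\delta=\yd+\zeta,\qquad\zeta=\frac{\delta\sigma_1}{h\max\|\phi'\|}\big(\phi(z)-\phi(t_1)\big).
\]
Then $\|\zeta\|\le\delta$ and $\langle\omega,\zeta\rangle_Y\ge c'\delta$ for some $c'>0$.

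Let $\bar p=p_0+\tau\omega$ with $\tau=(\sigma_1-\xi_0(z))/\psi(z)=O(h)$, and put $\bar\xi=\langle\bar p,\phi\rangle_Y$. On fixed neighbourhoods of the $t_i$, the functions $\sigma_i\bar\xi$ are positive and strictly concave, and elsewhere $|\bar\xi|<1$. Moreover $\bar\xi(t_i)=\sigma_i$, $\bar\xi(z)=\sigma_1$, and $\bar\xi'(t_i)=0$ for $i\ge2$. Hence $|\bar\xi|\le1$ on $G$.

Let $x$ be a minimizer. We may assume $\|x-\xd\|_1<\am$. Put $p=(y^\delta-Fx)/\alpha$ and $\xi=\langle p,\phi\rangle_Y$. By optimality, $|\xi|\le1$ on $G$ and $\xi=\sign x$ on the support of $x$. In particular $\xi(t_i)=\sigma_i$. Therefore
\[
\alpha\langle p-\bar p,p\rangle_Y=\langle p-\bar p,\zeta\rangle_Y-\langle\xi-\bar\xi,x\rangle\le0 ,
\]
so $\|p\|\le\|\bar p\|\le\|p_0\|+Ch$. Thus $\xi''$ is bounded, and $\sigma_i\xi(t_i\pm h)\le1$ gives $|\xi'(t_i)|\le Ch$. So the projection of $p$ onto $H$ is $p_0+O(h)$. By Pythagoras' theorem, $\|p-p_0\|^2\le Ch$. Hence $\xi$ is close to $\xi_0$ in $C^2$. By strong concavity of $\sigma_i\xi$ near $t_i$, the equality $|\xi|=1$ is possible only within $Ch$ of the $t_i$. It follows that $|\psi|\le Ch$ on the support of $x-\xd$, and
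\[
Ch\|x-\xd\|_1\ge\langle\psi,x-\xd\rangle=\langle\omega,\zeta\rangle_Y-\alpha\langle\omega,p\rangle_Y\ge c'\delta-C\alpha h .
\]
Finally, $\frac12\alpha\|p_0\|\le\alpha\|p\|\le\delta+C\|x-\xd\|_1$. Together these give $(c'-Ch)\delta\le Ch\|x-\xd\|_1$.
\end{proof}

\subsection{The resolution limit}

We now take $F=\Phi$ and exact data. We say that $\R_\eta$ \emph{recovers} $\xd$ if $\xd$ is the unique minimizer of $\R_\eta$ on $\{x\in\M(\T):\Phi x=\Phi\xd\}$.

\begin{definition}
Let $f\ge s\ge2$. A number $\Delta_0\in(0,1/s]$ is \emph{admissible} if every measure with $s$ atoms at mutual distances at least $\Delta_0$, and no other mass, minimizes $\|\cdot\|_1$ among all measures with the same data. The \emph{resolution limit} $\Delta^*=\Delta^*(f,s)$ of $\ell_1$ minimization is the infimum of the admissible numbers.
\end{definition}

By duality, such a measure minimizes $\|\cdot\|_1$ if and only if its signs are interpolated by some $\xi\in\Pi_f$ with $\|\xi\|_\infty\le1$. The number $1/s$ is admissible, since the translates $\mathcal K_s(\cdot-j/s)$ are non-negative and sum to one. Bernstein's inequality, applied between neighbours of opposite sign, gives $\Delta^*\ge1/(\pi f)$. For every $\Delta_0<\Delta^*$, $\ell_1$ minimization fails on some signal with amplitudes $\pm1$ and separation at least $\Delta_0$. The next theorem does not need the value of $\Delta^*$.

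\begin{theorem}\label{resol}
For $s\ge2$ and $Q\ge1$ there are $c,\eta_0>0$ such that the following holds for all $f\ge s$ and $0<\eta\le\eta_0$. If $\max|a_i|\le Q\am$ and
\[
\Delta\ge\Delta^*(f,s)-c\eta/f ,
\]
then $\R_\eta$ recovers $\xd$.
\end{theorem}
\begin{proof}
Suppose not. Then there are sequences $\eta\to0$, $f$, $\xd$ and $x\ne\xd$, whose index we suppress, with
\[
1\le|a_i|\le Q,\quad\Delta\ge\Delta^*-o(\eta)/f,\quad\Phi x=\Phi\xd,\quad\R_\eta(x)\le\R_\eta(\xd).
\]
We pass to subsequences freely. We may assume that $\Delta\ge1/(4f)$, that the $a_i$ converge, and that $f$ is constant or tends to infinity. Constants now depend only on $s$ and $Q$.

Choose an admissible $\Delta_0\le\Delta+o(\eta)/f$. Since $s\Delta_0\le1$, we can lengthen the short gaps between the sources at the expense of the long ones. This gives points $t_i^0$ at mutual distances at least $\Delta_0$ with $f|t_i^0-t_i|=o(\eta)$. Every sign pattern on them has an interpolant in $\Pi_f$ of maximum norm one. Taking convex combinations and multiples, we obtain for each $w\in\mathbb R^s$ a polynomial $\xi_w\in\Pi_f$ with
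\[
\xi_w(t_i^0)=w_i,\qquad\xi_w'(t_i^0)=0,\qquad\|\xi_w\|_\infty\le\max|w_i| .
\]
By Bernstein's inequality, $\|x\|_1\ge\langle\xi_\sigma,x\rangle=\langle\xi_\sigma,\xd\rangle=\|a\|_1-o(\eta)$. Also $(1-\eta)\|x\|_1\le\R_\eta(x)\le\R_\eta(\xd)\le\|a\|_1$. Hence
\begin{equation}\label{norms}
\|x\|_1=\|a\|_1+o(1),\qquad\|x\|_2\ge\|a\|_2+\frac{\|x\|_1-\|a\|_1}\eta\ge\|a\|_2-o(1).
\end{equation}

\emph{Step 1: weak convergence at the scale $1/f$.} Fix $i$ and change variables by $t\mapsto f(t-t_i)$. The limiting domain is the circle $\mathbb R/f\mathbb Z$ or the line. The measures $x$ and $\xd$ converge vaguely to finite measures $\mu$ and $\mu^\dagger$. The polynomials $\xi_\sigma$ converge locally uniformly to an entire function $\xi$ of exponential type at most $2\pi$, with $|\xi|\le1$ on $\mathbb R$.

The Fourier transforms of $\mu$ and $\mu^\dagger$ agree at all frequencies in $[-1,1]$. On the line this follows by testing with the $f$-periodizations of Schwartz functions with spectrum in $[-1,1]$. The non-negative measures $|x|-\xi_\sigma x$ have mass $o(1)$, so $|\mu|=\xi\mu$. Likewise $|\mu^\dagger|=\xi\mu^\dagger$. We claim that $\mu=\mu^\dagger$.

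If $\xi$ is not constant, both measures are carried by the zeros of $\xi'$. On the circle there are at most $2f$ zeros, and the claim follows from the invertibility of Vandermonde matrices. On the line, let $z$ be a real zero of order $m$. The function $\xi'(t)/(t-z)^m$ is square integrable and of type at most $2\pi$. By the Paley--Wiener theorem it is the Fourier transform of an integrable function on $[-1,1]$. So its integral against $\mu-\mu^\dagger$ vanishes, which means $\mu(\{z\})=\mu^\dagger(\{z\})$.

If $\xi$ is constant, $\mu$ has one sign. Let $k$ be a non-constant Fej\'er kernel on the limiting domain, with $k(0)=1$ and spectrum in $[-1/s,1/s]$. Test with $\prod_z(1-k(\cdot-z))$, where $z$ runs over the atoms of $\mu^\dagger$. This shows that $\mu$ is carried by these at most $s$ points, and again $\mu=\mu^\dagger$.

\emph{Step 2: convergence of atoms.} By Step 1 there are intervals $I_i\ni t_i$ of length $o(1/f)$ in which the positive part of $\sigma_ix$ has mass $m_i\ge|a_i|-o(1)$. By \eqref{norms}, $m_i=|a_i|+o(1)$, and the rest of $x$ has mass $o(1)$. Let $b_ie_{z_i}$ be a largest atom of sign $\sigma_i$ in $I_i$, with $b_i=0$ if there is none. Then $|b_i|\le m_i$ and $\|x\|_2^2\le\sum|b_i|m_i+o(1)$. So \eqref{norms} forces $b_i=a_i+o(1)$. With $\nu=x-\sum b_ie_{z_i}$ and $N=\|\nu\|_1$, we have shown that
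\[
0<\mathcal E:=N+\sum_i\big(|b_i-a_i|+f|z_i-t_i|\big)\to0 .
\]

\emph{Step 3: first-order comparison.} The right side of \eqref{split} vanishes for every $\psi\in\Pi_f$. We make three choices of $\psi$, and bound derivatives by Bernstein's inequality.

First, let $m=\lfloor f/s\rfloor$ and $H_i=\prod_{j\ne i}(1-\mathcal K_{m+1}(\cdot-t_j))$. Then $H_i$ has double zeros at the other sources, and $H_i(t_i)\ge1/C$ because $\Delta\ge1/(4f)$. So a combination $\psi\in\Pi_f$ of the $H_i$ and $H_i\sin(2\pi m(\cdot-t_i))$ with bounded coefficients satisfies $\psi(t_i)=\sign(b_i-a_i)$ and $\psi'(t_i)=f\sigma_i\sign(z_i-t_i)$. This choice gives $\mathcal E\le CN+C\mathcal E^2$. Hence eventually $\mathcal E\le CN$, and $N>0$.

Second, take $\psi=\xi_\sigma$. Then $\psi(t_i)=\sigma_i+o(\eta)$. Since $\sigma_i\psi$ is maximal at $t_i^0$,
\begin{align*}
\sigma_i\big(\psi(z_i)-\psi(t_i)\big)&\le\sigma_i\big(\psi(t_i^0+z_i-t_i)-\psi(t_i^0)\big)+Cf^2|t_i-t_i^0||z_i-t_i|\\
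&\le o(\eta)\mathcal E .
\end{align*}
Therefore
\begin{equation}\label{one}
\|x\|_1-\|a\|_1=\sum_i(|b_i|-|a_i|)+N\ge-o(\eta)N .
\end{equation}

Third, take $\psi=\xi_w$ with $w_i=\sigma_i(1-|a_i|/\|a\|_2)$. Then $\|\psi\|_\infty\le1-\am/\|a\|_2$ and $\psi(t_i)=w_i+o(1)$. Also $\psi(z_i)-\psi(t_i)=o(\mathcal E)$, because $\psi'(t_i^0)=0$. Expanding $\|x\|_2$ around $a$, we get
\begin{equation}\label{two}
\R_1(x)-\R_1(\xd)=\sum_iw_i(b_i-a_i)+N+O(\mathcal E^2)\ge\Big(\frac{\am}{\|a\|_2}-o(1)\Big)N .
\end{equation}

Since $\R_\eta=(1-\eta)\|\cdot\|_1+\eta\R_1$, inequalities \eqref{one} and \eqref{two} give
\[
\R_\eta(x)-\R_\eta(\xd)\ge\eta N\Big(\frac1{Q\sqrt s}-o(1)\Big)>0 .
\]
This contradicts the choice of $x$.
\end{proof}

For the standard example of failure of $\ell_1$, the restriction to small $\eta$ is not needed.

\begin{proposition}
There is an absolute constant $c>0$ such that, for all $f\ge2$ and $0<\eta\le1$, $\R_\eta$ recovers $\xd=e_{t_1}-e_{t_2}$ whenever
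\[
\frac{1-c\eta}{2f}\le|t_1-t_2|<\frac1{2f}.
\]
No such $\xd$ is a solution of the $\ell_1$ problem.
\end{proposition}
\begin{proof}
The last statement is in \cite{DP15}. It follows from the Bernstein--Szeg\H o inequality $|\xi'|\le2\pi f\sqrt{1-\xi^2}$, valid for $\xi\in\Pi_f$ with $\|\xi\|_\infty\le1$.

For the first statement, repeat the preceding proof with $c\to0$ and $\eta\in(0,1]$ arbitrary, taking $|t_1^0-t_2^0|=1/(2f)$. The only polynomials $\xi_w$ used there are now multiples of $\cos(2\pi f(\cdot-t_1^0))$. The assumption $\eta\to0$ served only to show $\|x\|_1\le\|a\|_1+o(1)$. Here $x(\T)=0$, so the positive and negative parts of $x$ have equal mass, and $\|x\|_2\le\|x\|_1/\sqrt2$. Thus $(1-\eta/\sqrt2)\|x\|_1\le\R_\eta(\xd)=2(1-\eta/\sqrt2)$, that is, $\|x\|_1\le\|a\|_1$.
\end{proof}

\section{Conclusion}

For point sources, $\alpha\ell_1-\beta\ell_2$ regularization with $\alpha\ge\beta>0$ converges at the rate $O(\delta)$ with a constant independent of the grid, while $\ell_1$ regularization loses a factor $1/h$. The rate holds at $\alpha=\beta$ and for nonlinear operators. The penalty also recovers signals beyond the resolution limit of $\ell_1$ minimization.

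Three points remain open. We have not computed the separation constant $C_0$. Theorem \ref{resol} is proved only for small $\beta/\alpha$, apart from the case of two opposite sources of equal strength. Finally, the minimizers satisfy \eqref{head} for $\delta\lesssim h$, but Remark \ref{init} verifies the starting condition of the algorithm only for $\delta\lesssim h^2$.

\end{document}
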